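# HOW MANY SPANNING TREES DETERMINE A GRAPH? SHARP THRESHOLDS FOR LOCAL AND UNIFORM TREE SAMPLERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tree cover networks represent a graph by $K$ random spanning trees, and they distinguish two graphs when the output distributions differ. Their universality guarantee requires the trees to cover every edge. Since a distribution can carry more information than any one sample, it is unclear whether this many trees are needed. We study trees that are observed jointly on a shared, unlabeled node set. A sampler is *local* if it treats the 2-edge-connected components independently, as uniform spanning trees and coverage-aware minimum spanning trees do. We prove that some local sampler distinguishes all connected graphs of arboricity at most $\Upsilon$ if and only if $K\ge\Upsilon$. Below this threshold, one pair of graphs defeats every local sampler, even with unlimited computation, 1-WL node labels and fixed-depth message passing on the non-tree edges. Dense graphs nevertheless need no coverage: $\lceil\log_2 n\rceil+2$ independent uniform spanning trees determine every connected $n$-node graph in distribution. For graphs of arboricity at most $\Upsilon$ whose 3-core has at most $c$ nodes, the worst-case number of uniform trees needed is $\min\{\Upsilon,\log_2 c\}$, up to an additive constant. These results concern exact distributions and do not bound sample complexity.

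## 1 INTRODUCTION

Message-passing neural networks (MPNNs) distinguish no more graphs than the 1-dimensional Weisfeiler–Leman test (1-WL) (Xu et al., 2019). One way past this limit is to give a powerful encoder a random collection of simple substructures, such as walks (Kim et al., 2025), depth-first searches (Ito et al., 2025) or spanning trees (Ito et al., 2026). The universality proofs for these models use *coverage*: they sample until the whole graph has been seen. For Canonical Tree Cover Neural Networks (CTNNs), Ito et al. (2026) cover a graph with $m$ edges and arboricity $\Upsilon$ by $\Upsilon\ln m$ trees, and deduce universality given a canonical node labeler. They leave dense graphs open.

With inexpensive labelers, CTNNs are randomized and are compared through their output distributions. Coverage then has no evident role, because the probabilities of the samples can carry information that no sample contains. In principle, two well-chosen trees might determine every graph. This raises a basic question about the model class: **how many spanning trees does it take to determine a graph in distribution?**

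Our lower bounds come from one mechanism. We attach $s$ different small structures to a frame whose symmetries permute the attachment points evenly. Exchanging two of them changes the graph. The resulting change in the probability of an observation is a sum of $s\times s$ determinants. If the trees can record fewer than $s$ outcomes at an attachment point, each determinant has two equal rows, and the distributions agree exactly. Our contributions are as follows.

- **An Exact Threshold for Local Samplers.** Distinguishing all graphs of arboricity at most $\Upsilon$ with a local sampler takes exactly $\Upsilon$ trees. The lower bound includes CTNNs with a single tree-and-residual layer and any labeler bounded by 1-WL (Theorem 3.3, Corollary 4.3).
- **Logarithmically Many Trees at Every Density.** The joint distribution of $\lceil\log_2 n\rceil+2$ uniform spanning trees determines every connected $n$-node graph, with no labeler. The trees of the degree-based CTNN cover can require $K=\Omega(n)$ (Theorem 4.1, Proposition 3.4).
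- **Matching Bounds for Uniform Spanning Trees.** We determine the worst-case number of uniform trees, up to an additive constant, in terms of arboricity and 3-core size. In particular, for every $K$ there are non-isomorphic graphs with equally many copies of *every* graph of arboricity at most $K$ (Theorem 4.2, Corollary 4.3).

## 2 BACKGROUND AND PRELIMINARIES

We fix notation, describe what a tree cover network observes, and review the earlier work on which our proofs build.

### 2.1 NOTATION ON GRAPHS AND TREES

Input graphs are finite, simple and connected, and have no node features. We write $\log$ for $\log_2$ and $[n]=\{1,\dots,n\}$.

The *arboricity* $\Upsilon(G)$ is the least number of forests covering $E(G)$. By Nash-Williams (1964), $\Upsilon(G)\le K$ if and only if every nonempty node set $S$ spans at most $K(|S|-1)$ edges. In particular, $\Upsilon(G)\le K$ if the nodes can be deleted in turn, each having at most $K$ remaining neighbors. The *3-core* is the largest subgraph of minimum degree at least three, and $c(G)$ is its number of nodes.

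The *stable color* of a node is the sequence of its 1-WL colors over all rounds. A partition is *equitable* if the number of neighbors that a node has in each class depends only on its own class. A node's stable color is then determined by its class and the matrix of these numbers.

### 2.2 TREE COVER NETWORKS AND THEIR VIEWS

A *$K$-tree sampler* assigns to each graph a distribution on $K$-tuples $(T_1,\dots,T_K)$ of spanning trees, in a way that respects isomorphisms. Two samplers are central.

- The *uniform sampler* draws $K$ independent uniform spanning trees.
- The *CTNN cover* gives edge $uv$ the weight $-(\pi_V(u)+\pi_V(v))$ for a node labeler $\pi_V$. In each round it takes a minimum spanning tree and adds a penalty $\tau>0$ to that tree's edges. Ties are broken by independent continuous random keys, which stay fixed across rounds.

**Definition 2.1** (Views). The *plain view* of a sample is the isomorphism class of $(V;T_1,\dots,T_K)$, where one bijection acts on all the trees. The *$L$-view* also records, at every node, its stable color in $G$ and, for each $k$, its color after $L$ rounds of 1-WL on the residual graph $G\setminus T_k$, started from the stable colors. A sampler *separates* two graphs if their views have different distributions.

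The CTNN of Ito et al. (2026, Section 4.2) aggregates the node states $f_{\rm tree}(T_k)_v+f_{\rm MPNN}(G\setminus T_k)_v$. Suppose that its MPNN has $L$ rounds and its node labels are functions of stable colors. Its output can then be computed from the $L$-view, with a coin flip when two candidate roots tie. Our lower bound for $L$-views therefore holds for all network parameters. It does not address stacked variants that feed tree-encoder states into a later residual MPNN.

Our upper bounds use only plain views. They do require an encoder that can match nodes across trees.

### 2.3 RECONSTRUCTION FROM SUBGRAPHS

Reconstruction from single spanning trees goes back to Sedláček (1974). Inclusion–exclusion arguments of Lovász (1972), Müller (1977) and Nash-Williams (1978) show that counts of subgraphs with $O(n\log n)$ edges determine a graph; see Alon et al. (1989) for general group actions. Such a subgraph may contain a large clique, so this bound does not give logarithmically many trees. We obtain our upper bounds by localizing the same argument to a minimal dense node set.

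Dvořák (2010) proved that *homomorphism* counts from 2-degenerate graphs determine a graph. Theorem 4.2 shows that the analogous statement for subgraph counts fails at every fixed degeneracy.

Hiding a parity is a standard source of indistinguishable graphs (Cai et al., 1992). Graphs with alternating automorphism groups were studied by Liebeck (1983), and we claim no novelty for the existence of our frame. The closest construction is that of Ivanov (2026). He attaches twin classes of different sizes to a gadget that allows only even permutations, and uses the fact that two equal classes hide an odd swap. This gives graphs that share most of their vertex-deleted subgraphs. We combine such a gadget with determinant identities to make whole distributions equal.

## 3 LIMITATIONS OF LOCAL TREE SAMPLERS

We begin with a small instance of the obstruction and then extend it to any number of trees and any local sampler. Proofs of the numbered results appear in Appendix A.

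### 3.1 NO LOCAL SAMPLER BEATS THE ARBORICITY

**Example 3.1.** Take a cycle on $0,\dots,8$ and add a leaf at each of $1,4,7$. Let $G(X,Y,Z)$ be obtained by identifying the roots of three rooted graphs with $0,3,6$. Rotation gives $G(X,Y,Z)\cong G(Z,X,Y)$. Let $\triangle$ be a rooted triangle, and let $P$ and $C$ be the three-node path rooted at an end and at its center.

The graphs $G(\triangle,P,C)$ and $G(\triangle,C,P)$ are not isomorphic. An isomorphism would fix $0$, then $1$, and hence $3$, whose degrees differ. However, the spanning trees of $\triangle$ are $P,P,C$, while
$$G(P,P,C)\cong G(P,C,P),\qquad G(C,P,C)\cong G(C,C,P).$$
These two 18-node graphs therefore have the same 27 unlabeled spanning trees, counted with multiplicity.

The example works because a spanning tree is chosen independently in different parts of the graph. To formalize this, call the components that remain after deleting all bridges the *pieces* of the graph.

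**Definition 3.2** (Local sampler). A $K$-tree sampler is *local* if it has the following form. It draws a uniformly random start node, and calls the node of each piece nearest to the start its *entry*. Independently for each piece, it draws $K$ spanning trees of that piece. Their joint law depends only on the piece, its entry and the stable colors of its nodes in $G$, and respects isomorphisms of these data. Finally, it adds all bridges to every tree.

The uniform sampler is local. So is the CTNN cover with any labeler that is a function of stable colors, because minimum spanning trees and penalties are computed within pieces. Randomized depth-first searches from a common random start are also local. The definition places no limit on computation, so a local sampler may even canonize each piece.

**Theorem 3.3** (One pair defeats all local samplers). *For every $K\ge1$ and $L\ge0$ there are non-isomorphic connected graphs $G,H$ of arboricity at most $K+1$ such that, under every local $K$-tree sampler, the $L$-views of $G$ and $H$ have the same distribution.*

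The locality assumption cannot be dropped. Assign a different number $p_G\in(0,1)$ to each isomorphism class of graphs with a cycle. Output two equal spanning trees with probability $p_G$, and two different ones otherwise, choosing uniformly in each case. This sampler separates all graphs. Applied piece by piece, it becomes a local sampler that still separates all bridgeless graphs. Theorem 3.3 shows that even such arbitrary encodings fail once pieces are combined.

The case $K=1$ also applies to any number of *independent* trees, if each is pooled into a graph-level vector before aggregation. Their joint law is then determined by the one-tree law.

### 3.2 THE COVERAGE-AWARE COVER ON DENSE GRAPHS

A particular sampler can fail in a simpler way, by never selecting the edges that matter.

**Proposition 3.4** (The CTNN cover can need linearly many trees). *Let $G$ and $H$ be obtained by joining every node of an $N$-clique to every node of a 6-cycle and of two disjoint triangles, respectively. For the CTNN cover with the degree labeler, any $\tau>0$ and any $K\le N/8$, the $0$-views of $G$ and $H$ have the same distribution.*

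**Uniform spanning trees avoid this failure with exponentially fewer trees.**

## 4 EXPRESSIVITY BOUNDS FOR UNIFORM SPANNING TREES

Say that $K$ uniform trees *determine* $G$ if every connected graph with the same distribution of plain views is isomorphic to $G$. We first give sufficient conditions and then matching lower bounds.

### 4.1 EXPRESSIVITY WITHOUT COVERAGE

**Theorem 4.1** (Upper bounds). *Let $G$ be connected with $n$ nodes, and let $K\ge2$. Then $K$ uniform trees determine $G$ under each of the following conditions:*

1. $K\ge\Upsilon(G)$;
2. $K\ge\log n+2$;
3. $c(G)\ge1$ *and* $K\ge\log c(G)+4$.

For example, the brain graphs used by Ito et al. (2026) have 400 nodes and about 7000 edges. Covering that many edges takes at least 18 trees, whereas 11 determine the graph in distribution. On a graph with $\Theta(n^2)$ edges, a sample of $\lceil\log n\rceil+2$ trees contains only an $O(\log n/n)$ fraction of them.

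### 4.2 MATCHING LOWER BOUNDS AND UNIVERSALITY

**Theorem 4.2** (Sparse subgraph counts are incomplete). *For every $K\ge1$ there are non-isomorphic connected graphs $G,H$ that contain equally many copies of every graph of arboricity at most $K$. Both have arboricity at most $K+1$, fewer than $2^{K+4}$ nodes in their 3-cores, and at most $2^{2^{K+5}}$ nodes in total. Their plain views under $K$ uniform trees have the same distribution.*

Combining the upper and lower bounds gives the thresholds.

**Corollary 4.3** (The number of trees needed). *Let $\Upsilon\ge2$, $c\ge1$ and $n\ge2$ be integers.*

1. *Some local $K$-tree sampler separates all non-isomorphic connected graphs of arboricity at most $\Upsilon$ if and only if $K\ge\Upsilon$. This holds for plain views and for $L$-views with any fixed $L$.*
2. *Let $\kappa$ be the least number of uniform trees whose plain views separate all non-isomorphic connected graphs with $\Upsilon(G)\le\Upsilon$ and $c(G)\le c$. Then*
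$$\min\{\Upsilon,\lfloor\log c\rfloor-3\}\ \le\ \kappa\ \le\ \min\{\Upsilon,\lceil\log c\rceil+4\}.$$
3. *For all connected graphs with at most $n$ nodes, the corresponding number lies between $\lfloor\log\log n\rfloor-4$ and $\lceil\log n\rceil+2$.*

Separation also gives universality without a canonical labeler, provided the readout is applied after averaging.

**Corollary 4.4** (Universality at every density). *Use $K=\lceil\log n\rceil+2$ uniform trees. There is a real function $\psi$ of the plain view such that every real invariant $f$ of connected graphs with at most $n$ nodes has the form $f(G)=g(\mathbb E_G[\psi])$ for a polynomial $g$.*

## 5 CONCLUSION

We determined how many spanning trees a local sampler needs on graphs of bounded arboricity. In the worst case it needs as many as an optimal edge cover, however it uses its randomness. At high density, logarithmically many jointly observed uniform trees suffice, and this is tight up to an additive constant in terms of the 3-core.

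Three limitations remain. As a function of $n$ alone, our bounds leave a gap between $\log\log n$ and $\log n$, because the frame is exponentially larger than the 3-core. Our general hard pairs are very large, so they limit worst-case guarantees and do not predict benchmark performance. Finally, the distributions separated by Theorem 4.1 may be very close, and we give no bound on the number of samples needed to tell them apart.

## A MATHEMATICAL PROOFS

### A.1 A FRAME THAT ADMITS ONLY EVEN PERMUTATIONS

Fix $s\ge3$. Call two sequences of distinct elements of $[s]$ equivalent if they differ by an even reordering. Write $\langle i_1,\dots,i_k\rangle$ for a class, and call $k$ its *level*. The graph $O_s$ has the classes of levels $1,\dots,s$ as nodes. It joins $\langle i_1,\dots,i_k\rangle$ to $\langle i_1,\dots,i_{k-1}\rangle$ for every sequence with $k\ge2$, and joins $\langle i,j\rangle$ to $\langle j,i\rangle$. It is connected, has fewer than $2^{s+1}$ nodes, and has maximum degree at most $s$. The *ports* are $p_i=\langle i\rangle$, and we put $z=\langle1,\dots,s\rangle$.

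Subdivide every edge of $O_s$ once. For $\pi\in\mathbb S_s$, make attachments of one of two kinds.

- *Pendant attachments.* Let $A_1,\dots,A_s$ be pairwise non-isomorphic connected rooted graphs with at least two nodes. Join $p_i$ by an edge to the root of a copy of $A_{\pi(i)}$.
- *Hub attachments.* Let $A_1,\dots,A_s$ be distinct sets whose union is a set of $h$ new nodes, called hubs. Join $p_i$ to every node of $A_{\pi(i)}$.

Give $z$ rank $s+1$, every other node of $O_s$ its level as rank, and the $j$th hub rank $s+1+j$. All other nodes have rank zero. Choose $D$ larger than every degree so far, for all $\pi$. Attach $\rho D$ new leaves, of rank zero, to each node of rank $\rho$, and call the result $G_\pi$. The *frame* is the subdivided $O_s$ together with its leaves.

**Lemma A.1.** *$G_\pi\cong G_{\pi'}$ if and only if $\operatorname{sgn}\pi=\operatorname{sgn}\pi'$.*

*Proof.* We first show that each level-preserving automorphism of $O_s$ comes from some $\sigma\in\mathbb S_s$. After composing with such a map, we may assume that it fixes the ports. It fixes $\langle i,j\rangle$, the only level-two neighbor of $p_i$ whose own level-two neighbor is adjacent to $p_j$. A node of level $k\ge3$ is determined by its neighbors of level $k-1$: their underlying sets have its underlying set as union, and appending the missing element to any one of them recovers it. By induction every node is fixed. Note also that $\sigma$ fixes $z$ exactly when $\sigma$ is even.

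In $G_\pi$ the rank of $v$ is $\lfloor\deg(v)/D\rfloor$. The subdividing nodes are exactly the rank-zero nodes with two neighbors of positive rank. An isomorphism $G_\pi\to G_{\pi'}$ therefore induces a level-preserving automorphism of $O_s$ that fixes $z$. So it sends $p_i$ to $p_{\sigma(i)}$ for an even $\sigma$.

It also fixes every hub. A pendant attachment is recognizable as the only component of the rank-zero subgraph that is adjacent to its port and has more than one node. In both cases $\pi=\pi'\sigma$. Conversely, every even $\sigma$ extends to an isomorphism $G_{\pi'\sigma}\to G_{\pi'}$. ∎

Write $G_+$ and $G_-$ for the two isomorphism classes. Every real graph invariant $q$ satisfies
$$\sum_{\pi\in\mathbb S_s}\operatorname{sgn}(\pi)\,q(G_\pi)=\frac{s!}{2}\bigl(q(G_+)-q(G_-)\bigr).\tag{1}$$

### A.2 NO LOCAL SAMPLER BEATS THE ARBORICITY

*Proof of Theorem 3.3.* Put $d=2K+2$ and let $t$ be a large power of two. Implied constants depend only on $K$ and $L$.

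**Step 1: The attachments.** Take $d$ disjoint sets of $t$ nodes, called fibers, and place a perfect matching between every two of them. Add a complete binary tree whose leaves are the first fiber, and root the graph at the root of this tree. The graph has $r=(d+1)t-1$ nodes and maximum degree $d$.

The complete graph on $d$ nodes decomposes into $d/2=K+1$ Hamiltonian paths, by Walecki's classical construction. The matchings along one such path form $t$ disjoint paths, each meeting the first fiber once. Adding the binary tree to one of these $K+1$ forests gives a spanning tree. The graph is thus connected and has arboricity at most $K+1$.

Let $A_1,\dots,A_s$ represent the rooted isomorphism classes of these graphs. Then $s\ge(t!)^{\binom d2}/r!$, so
$$\ln s\ \ge\ \Bigl(\tbinom d2-d-1\Bigr)t\ln t-O(t)\ =\ (2K^2+K-2)\,t\ln t-O(t).\tag{2}$$
Use them as pendant attachments. The frame has arboricity at most two and is joined to them by bridges, so $\Upsilon(G_\pi)\le K+1$.

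**Step 2: Stable colors do not depend on $\pi$.** Partition the frame into the orbits of its rank-preserving automorphisms. The ports form one orbit. Define the *type* of an attachment node to be its fiber or, for an inner node of the binary tree, its depth. Group the nodes of each type across all attachments.

The resulting partition of $G_\pi$ is equitable, with a matrix independent of $\pi$. Each frame node therefore has the same stable color for all $\pi$. The stable color of an attachment node depends only on its type.

**Step 3: There are few possible records.** Each sampled tree contains all bridges, and so restricts to a spanning tree of each attachment. No residual edge leaves an attachment. Define the *record* of an attachment to be the rooted isomorphism class of the following data:

- the $K$ restricted trees;
- the node types;
- for each of the $K$ residual graphs, the node colors after $L$ rounds of 1-WL started from the types.

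There are $q_0=d+\log t$ types. If there are $q_\ell$ possible colors after $\ell$ rounds, there are at most $q_\ell(q_\ell+1)^d$ after the next. Hence $q_L=(\log t)^{O(1)}$.

The first tree has at most $4^r$ rooted isomorphism classes. After fixing a numbered representative, each further tree has at most $r^r$ possibilities. The set $\Omega$ of all possible records thus satisfies $|\Omega|\le4^r\,r^{(K-1)r}(q_0q_L^K)^r$. Since $(K-1)(d+1)=2K^2+K-3$,
$$\ln|\Omega|\le(2K^2+K-3)\,t\ln t+O(t\ln\ln t).\tag{3}$$
By (2) and (3), we can fix $t$ with $s>2|\Omega|$. This choice, and hence the pair $G_\pm$, does not depend on the sampler.

**Step 4: The determinant.** Fix a local sampler and run it on $G_\pi$. Let $y$ be the restriction of the trees to the frame, and let $\omega_i$ be the record at port $p_i$. Put $b_i=1$ if the start node lies in the attachment at $p_i$, and $b_i=0$ otherwise. By Steps 2 and 3, the $L$-view is a function of $(y,\omega_1,\dots,\omega_s)$, and this function does not depend on $\pi$.

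Let $u_j(\omega,0)$ be the probability that $A_j$ has record $\omega$ when the start lies outside it. Every such start gives the same entries within $A_j$. Let $u_j(\omega,1)$ be the corresponding probability for a uniform start inside $A_j$. By locality and Step 2, neither quantity depends on $\pi$ or on the port carrying $A_j$.

All attachments have $r$ nodes, so the law of $b=(b_1,\dots,b_s)$ does not depend on $\pi$. Given $b$, the exact position of the start affects entries only within the part that contains it, which is the frame or one attachment. Hence $y,\omega_1,\dots,\omega_s$ are conditionally independent given $b$. The conditional law of $y$ does not depend on $\pi$. For a function $w$ independent of $\pi$, we obtain
$$\Pr_{G_\pi}(b,y,\omega_1,\dots,\omega_s)=w(b,y)\prod_{i=1}^s u_{\pi(i)}(\omega_i,b_i).$$
Consequently,
$$\sum_\pi\operatorname{sgn}(\pi)\Pr_{G_\pi}(b,y,\omega_1,\dots,\omega_s)=w(b,y)\,\det\bigl[u_j(\omega_i,b_i)\bigr]_{i,j=1}^s.$$
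Since $s>2|\Omega|$, two of the pairs $(\omega_i,b_i)$ coincide. The determinant has two equal rows and vanishes.

Sum this identity over all $(b,y,\omega_1,\dots,\omega_s)$ that produce a given $L$-view. The probability of that view is a graph invariant, so (1) shows that it is the same on $G_+$ and $G_-$. These graphs are non-isomorphic by Lemma A.1. ∎

### A.3 THE COVERAGE-AWARE COVER ON DENSE GRAPHS

*Proof of Proposition 3.4.* Let $B$ be the clique and $U$ the other six nodes. The partition $\{B,U\}$ is equitable with the same matrix in both graphs, so the stable colors agree. The initial weights are $-2N-10$ inside $B$, $-2N-7$ between $B$ and $U$, and $-2N-4$ inside $U$.

Before any of the $K$ rounds, fewer than $KN$ clique edges have been used. Consider the graph of unused clique edges. If a union of its components has $a\le N/2$ nodes, then $aN/2\le a(N-a)<KN$, so $a<2K\le N/4$. Some component has more than $N/2$ nodes, since otherwise a union of components would have between $N/4$ and $N/2$ nodes. This large component misses fewer than $2K$ nodes, and it can only shrink from round to round.

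Unused clique edges are strictly lighter than all edges meeting $U$. A minimum spanning tree omits the heaviest edge of every cycle. So in each round, each node of $U$ has at most one tree edge into the large component.

Fewer than $2K+6K\le N$ clique nodes are therefore ever joined to $U$ by a tree edge. Choose a clique node $v$ that never is. In every round, each edge inside $U$ is strictly heaviest on its triangle with $v$, so it is not selected. If we use the same random keys on all edges meeting $B$, the two graphs produce identical trees. ∎

### A.4 EXPRESSIVITY WITHOUT COVERAGE

For a graph $F$ on $[n]$ and an $n$-node graph $G$, let $\operatorname{emb}(F,G)$ count the bijections $[n]\to V(G)$ that send edges to edges. Let $\operatorname{st}(G)$ be the number of spanning trees of $G$.

**Lemma A.2.** *Let $G,H$ be connected $n$-node graphs. If $\operatorname{emb}(F,G)=\operatorname{emb}(F,H)$ for every connected $F$ on $[n]$ with $\Upsilon(F)\le K$, then their plain views under $K$ uniform trees have the same law. For $K\ge2$ the converse holds, and equal laws also imply $\operatorname{st}(G)=\operatorname{st}(H)$.*

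*Proof.* Number the nodes uniformly at random. The law of the numbered tuple of trees and the law of the plain view determine each other. A tuple $(T_1,\dots,T_K)$ of trees on $[n]$ has probability
$$\frac{\operatorname{emb}(T_1\cup\dots\cup T_K,\,G)}{n!\,\operatorname{st}(G)^K}.$$
The unions of such tuples are exactly the connected graphs on $[n]$ of arboricity at most $K$, because a forest in a connected graph extends to a spanning tree.

Equal counts give equal denominators, since $n!\operatorname{st}(G)=\sum_T\operatorname{emb}(T,G)$, summed over the trees on $[n]$. For $K\ge2$, equal laws also give equal denominators, since $\Pr(T_1=T_2)=1/\operatorname{st}(G)$. ∎

*Proof of Theorem 4.1.* Let $H$ have the same law as $G$. It then has $n$ nodes. Put $\delta(F)=\operatorname{emb}(F,G)-\operatorname{emb}(F,H)$.

Under condition 1, Lemma A.2 gives $\operatorname{emb}(G,H)>0$ and $\operatorname{st}(G)=\operatorname{st}(H)$. So $H$ contains a spanning copy of $G$. Any further edge would create a further spanning tree, and therefore $H\cong G$.

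For conditions 2 and 3, suppose that $H\not\cong G$.

**Step 1: A minimal dense set.** Some connected $F$ on $[n]$ has $\delta(F)\ne0$: take whichever of $G,H$ has at least as many edges as the other. Choose such an $F$ with as few edges as possible. By Lemma A.2, $\Upsilon(F)>K$.

By Nash-Williams' theorem, there is an inclusion-minimal nonempty set $S$ spanning more than $K(a-1)$ edges of $F$, where $a=|S|$. Minimality implies that $F[S]$ is connected and has minimum degree at least $K+1\ge3$. Since $F$ is simple, $a>2K$.

**Step 2: Inclusion–exclusion.** Let $B$ be a connected spanning subgraph of $F[S]$, and put $R=E(F[S])\setminus E(B)$. Let $M\ge1$ be an upper bound on the number of injections $S\to V(G)$ that send the edges of $B$ to edges. We claim that
$$|R|\le1+\log M.\tag{4}$$

We may assume that $R\ne\varnothing$. For $Q\subseteq R$, let $N_G(Q)$ count the bijections $[n]\to V(G)$ that send $E(F)\setminus Q$ to edges and $Q$ to non-edges. Define $N_H(Q)$ likewise. Since $F-R$ is connected, the minimality of $F$ gives
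$$N_G(Q)-N_H(Q)=\sum_{Q'\subseteq Q}(-1)^{|Q'|}\,\delta\bigl(F-(Q\setminus Q')\bigr)=(-1)^{|Q|}\delta(F).$$
Thus $N_G(Q)>0$ for all $2^{|R|-1}$ sets $Q$ of one parity. Choose a witnessing bijection for each. Its restriction to $S$ sends the edges of $B$ to edges and determines $Q$. Hence $2^{|R|-1}\le M$, which proves (4).

**Step 3: Choosing $B$.** From (4) we get $K(a-1)\le|E(B)|+\log M$. Since $a>2K$,
$$K-\tfrac12<\frac{|E(B)|+\log M}{a}.$$
Take $B$ to be a spanning tree of $F[S]$ and $M=n^a$. Then $K<\log n+\frac32$, which contradicts condition 2.

Next, enlarge this tree by at most two edges of $F[S]$ at each node, so that $B$ has minimum degree at least three and at most $3a$ edges. Every copy of $B$ in $G$ lies in the 3-core, so we may take $M=c(G)^a$. Then $K<\log c(G)+\frac72$, which contradicts condition 3. ∎

### A.5 MATCHING LOWER BOUNDS AND UNIVERSALITY

*Proof of Theorem 4.2.* Use hub attachments with $h=K+4$. Let $A_1,\dots,A_s$ be all sets of at most $K+1$ hubs, including the empty set. Thus
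$$s=2^h-1-h-\tbinom h2\ge16.$$
We may take $D=2s$. The graphs $G_+$ and $G_-$ are connected and, by Lemma A.1, non-isomorphic.

**Size and sparsity.** Delete the leaves and then the subdividing nodes, each of degree at most two. The nodes of level at least two are now isolated. Only ports and hubs can therefore belong to the 3-core, and there are $s+h<2^{K+4}$ of them. Each port has at most $K+1$ remaining neighbors, and no two hubs are adjacent. Hence $\Upsilon(G_\pi)\le K+1$.

There are at most $3\cdot2^s$ nodes of positive rank, each with at most $4s^2$ leaves. There are fewer than $s2^s$ subdividing nodes. The total is at most $16s^22^s\le2^{2s}\le2^{2^{K+5}}$.

**Equal counts.** All the graphs $G_\pi$ have a common node set $V$ and differ only in port–hub edges. Let $F$ be a graph on $V$ with $\Upsilon(F)\le K$. We claim that
$$\sum_\pi\operatorname{sgn}(\pi)\,\mathbb 1\{F\subseteq G_\pi\}=0.\tag{5}$$
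If $F$ has an edge that is neither a port–hub pair nor a common edge, every term is zero. Otherwise, let $N_i$ be the set of hubs adjacent to $p_i$ in $F$. The sum in (5) equals
$$\det\bigl[\mathbb 1\{N_i\subseteq A_j\}\bigr]_{i,j=1}^s.$$

Suppose that this determinant is nonzero. No row vanishes, so $|N_i|\le K+1$ for every $i$. No two rows agree, so the $N_i$ are distinct. There are $s$ of them, so they are exactly the sets $A_1,\dots,A_s$.

In particular, $J=\binom{K+4}{3}$ ports have $K+1$ hub neighbors in $F$. These ports and the hubs form a set of $J+K+4$ nodes that spans at least $(K+1)J$ edges. Since $(K+4)(K+2)>6K$, we have $J>K(K+3)$, and therefore
$$(K+1)J>K(J+K+3).$$
This contradicts $\Upsilon(F)\le K$ and proves (5).

Now take any pattern of arboricity at most $K$, and sum (5) over all its placements in $V$. By (1), $G_+$ and $G_-$ contain equally many copies of it. Lemma A.2 gives equality of the view distributions. ∎

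*Proof of Corollary 4.3.* For part 1, the uniform sampler is local, and it succeeds for $K\ge\Upsilon$ by Theorem 4.1. For $K<\Upsilon$, apply Theorem 3.3. Both conclusions hold for both kinds of view, because an $L$-view determines the plain view.

The upper bounds in parts 2 and 3 follow from Theorem 4.1. Graphs with an empty 3-core have arboricity at most two and fall under its first condition. For the lower bounds, apply Theorem 4.2 with
$$K=\min\{\Upsilon,\lfloor\log c\rfloor-3\}-1\qquad\text{and}\qquad K=\lfloor\log\log n\rfloor-5,$$
respectively. If this value is less than one, there is nothing to prove. Otherwise $K$ uniform trees fail to separate a pair in the class, and so does any smaller number, by taking marginals. ∎

*Proof of Corollary 4.4.* There are finitely many isomorphism classes and finitely many views. By Theorem 4.1, for each non-isomorphic pair $G,H$ the equation $\mathbb E_G[\psi]=\mathbb E_H[\psi]$ defines a proper hyperplane in the space of functions $\psi$. Choose $\psi$ outside all these hyperplanes. Then $G\mapsto\mathbb E_G[\psi]$ is injective on isomorphism classes, and polynomial interpolation supplies $g$. ∎
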